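# A Sharp Step Size Threshold for Propagation via Oriented Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The TRW-GP algorithm of Globerson and Jaakkola minimizes the Tree-Reweighted (TRW) bound by updating one edge at a time. Its convergence proof limits the step size to the probability that a node is the root of a random tree, which is $1/n$ for uniform roots on $n$ nodes. We determine what can be gained by raising this limit to $K/n$. We consider binary models with bounded degrees and potentials, and with directed edge probabilities bounded away from zero. Under the best schedule and step sizes, the worst case number of sweeps needed to reach a fixed accuracy per node is $\Theta(n)$ for $K<2$, $\Theta(\sqrt n)$ for $K=2$, and $\Theta(\log n)$ for every $K>2$. The upper bounds are global and hold at every fixed interaction strength. The speedup requires giving up monotonicity: every monotone edgewise method needs $\Omega(\sqrt n)$ parallel rounds on a task that the unchanged TRW-GP update, with $K>2$, completes in $O(\log^2 n)$.

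## 1 Introduction

Variational methods replace inference in a graphical model by the minimization of a free energy. The TRW free energy of Wainwright et al. [15] is convex and yields an upper bound on the log-partition function. The remaining difficulty is to minimize it quickly using local operations.

Globerson and Jaakkola [4] oriented the spanning trees, wrote the entropy in terms of conditional entropies, and obtained an unconstrained dual in closed form. Their algorithm, TRW-GP, adds a multiple $\epsilon$ of a log-ratio of beliefs to the dual variables of one edge. They proved that this decreases the dual whenever $\epsilon$ is smaller than the root probabilities and directed edge probabilities at that edge. They gave no rate of convergence. In their experiments TRW-GP was slower than standard TRW message passing on weakly coupled models, and they raised the possibility of faster variants.

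Since root probabilities sum to one, the permitted step shrinks as the model grows. Here we show that this costs a factor of $n$ in the number of sweeps, whatever the schedule. One might expect that multiplying the permitted step by a constant could recover only a constant factor. This is true for constants below two. At exactly two the cost falls to $\sqrt n$, and above two it falls to $\log n$. We prove matching upper and lower bounds in all three cases.

Above the threshold, repeated updates of one edge are unstable. We stop the instability at the right moment and let a neighboring edge absorb its effect. This moves the dual variables by a constant amount in a direction along which stable updates advance by only $O(1/n)$.

## 2 The Oriented Dual

Let $G=(V,E)$ have $n$ nodes and maximum degree at most $\Delta$. We consider models

$$p(\mathbf x)\propto \exp\Big(\sum_{ij\in E}\theta_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i\Big),\qquad x_i\in\{-1,1\},$$

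with $|\theta_{ij}|,|\theta_i|\le R$, where $R\ge1$. Given a distribution over directed spanning trees, let $\rho_{\circ i}$ be the probability that $i$ is the root and $\rho_{i|j}$ the probability that $j$ is the parent of $i$. Thus $\rho_{\circ i}+\sum_j\rho_{i|j}=1$. We assume

$$\rho_{\circ i}=1/n,\qquad \rho_{i|j}\ge\rho_0>0\quad\text{for both orientations of every edge.}\tag{1}$$

For example, the uniform distribution over directed spanning trees of a square torus has $\rho_{i|j}=(1-1/n)/4$. Other weights are discussed in App. D.

Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\Delta,\rho_0,R$ and the step cap $K$. Every node has at least two neighbors, since a leaf can be a parent only when it is the root.

Put $\rho_{ij}=\rho_{i|j}+\rho_{j|i}$ and $J_{ij}=\theta_{ij}/\rho_{ij}$. The dual of [4] has one table $\beta_{ij}(x_i,x_j)$ per edge. With the convention $\beta_{ji}(x_j,x_i)=-\beta_{ij}(x_i,x_j)$, it is

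$$\mathcal F_D=\frac1n\sum_i\log\sum_{x_i}e^{\,n(\theta_ix_i-\sum_j\lambda_{j|i}(x_i))},\qquad
\lambda_{j|i}(x_i)=-\rho_{j|i}\log\sum_{x_j}e^{J_{ij}x_ix_j+\beta_{ji}(x_j,x_i)/\rho_{j|i}}.$$

Here we have divided $\theta_{ij}$ between the two orientations in proportion to their weights, so that it is counted once. The beliefs $\mu_i(x_i)$ and $\mu_{j|i}(x_j|x_i)$ are proportional to the summands of the two inner sums. The TRW-GP update is

$$\beta_{ij}(x_i,x_j)\leftarrow\beta_{ij}(x_i,x_j)+\epsilon\log\frac{\mu_{j|i}(x_j|x_i)\,\mu_i(x_i)}{\mu_{i|j}(x_i|x_j)\,\mu_j(x_j)}.\tag{2}$$

We write $\epsilon=s/n$. The monotonicity guarantee [4, Lemma 6.1] covers $0<s<1$, and the implementation there uses $s=1/2$.

## 3 The Update in Terms of Fields

Additive constants in $\beta_{ij}$ have no effect. We work with tables of the form $\beta_{ij}=z_{ij}x_i-z_{ji}x_j$, which include the standard starting point $\beta=0$ and, as we shall see, are preserved by Eq. (2).

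For an edge with coupling $J$, define $A$ and $f$ by

$$\log 2\cosh(b+Jx)=A(b)+f(b)\,x,\qquad x=\pm1.$$

We suppress their dependence on the edge. Then $f(b)=\operatorname{atanh}(\tanh J\tanh b)$, and

$$|f|\le|J|,\qquad f'(b)=\frac{\sinh 2J}{\cosh2J+\cosh2b},\qquad |f'|\le\tanh|J|,\qquad |f''|\le2|J|.\tag{3}$$

Let $t=\max_{ij}\tanh|J_{ij}|$, which is bounded away from one. Define

$$b_{ij}=\frac{z_{ij}}{\rho_{i|j}},\qquad y_{ij}=z_{ij}-\rho_{j|i}f(b_{ji}),\qquad h_i=n\Big(\theta_i-\sum_jy_{ij}\Big),\tag{4}$$

$$d_{ij}=b_{ij}+f(b_{ji}),\qquad u_{ij}=h_i-d_{ij}.$$

Substitution gives $\lambda_{j|i}(x_i)=y_{ij}x_i-\rho_{j|i}A(b_{ji})$. The beliefs are $\mu_i\propto e^{h_ix_i}$ and $\mu_{i|j}\propto e^{(b_{ij}+J_{ij}x_j)x_i}$, and the objective is

$$\mathcal F_D=\frac1n\sum_i\log2\cosh h_i+\Psi,\qquad \Psi=\sum_i\sum_{j\in N(i)}\rho_{i|j}A(b_{ij}).$$

The number $d_{ij}$ is the field that edge $ij$ proposes for node $i$, and we call $u_{ij}$ a *residual*. Up to a constant, the log-ratio in Eq. (2) equals $u_{ij}x_i-u_{ji}x_j$. The update therefore adds $\frac sn(u_{ij},u_{ji})$ to $(z_{ij},z_{ji})$.

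Let $c_{ji}$ be the slope of the secant of $f$ between the old and new values of $b_{ji}$, or the derivative if these coincide. It has the sign of $J_{ij}$, and $|c_{ji}|\le t$. With primes marking new values and $\nu_{ij}=1/(n\rho_{i|j})$, we obtain the exact identities

$$y_{ij}'=y_{ij}+\tfrac sn(u_{ij}-c_{ji}u_{ji}),\qquad h_i'=(1-s)h_i+s(d_{ij}+c_{ji}u_{ji}),\tag{5}$$

$$u_{ij}'=\big(1-s(1+\nu_{ij})\big)u_{ij}+s(1-\nu_{ji})c_{ji}u_{ji}.\tag{6}$$

The variables $y$ are convenient coordinates for the objective, as the following lemma shows (see App. A).

**Lemma 3.1:**

*(i) On each edge, $(z_{ij},z_{ji})\mapsto(y_{ij},y_{ji})$ is a bi-Lipschitz bijection of $\mathbb R^2$. The fields $d_{ij},d_{ji}$ are Lipschitz in these variables, and $|d_{ij}-y_{ij}/\rho_{i|j}|\le C_0:=R/\rho_0$.*

*(ii) $\Psi$ is convex in $y$, with $\partial\Psi/\partial y_{ij}=\tanh d_{ij}$. Its Hessian is at most $CI$. On any set $\|y\|_\infty\le Y$ it is at least $c_YI$, where $c_Y>0$.*

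*(iii) $\mathcal F_D$ has a unique minimizer $y^*$. It satisfies $\|y^*\|_\infty\le C$ and, for all $j\in N(i)$,*

$$h_i^*=d_{ij}^*=\theta_i+\sum_l\rho_{il}f(b_{li}^*).\tag{7}$$

All residuals vanish at $y^*$, so it meets the optimality criterion of [4] and solves the full dual. We measure progress by the gap $\Gamma=\mathcal F_D-\min\mathcal F_D$.

Write $\xi=y-y^*$ and $B=\Psi(y)-\Psi(y^*)-\nabla\Psi(y^*)\cdot\xi$. Since $\sum_j\xi_{ij}=(h_i^*-h_i)/n$, we have

$$\Gamma=B+\frac1n\sum_iD_i,\qquad D_i=\log\frac{\cosh h_i}{\cosh h_i^*}-(h_i-h_i^*)\tanh h_i^*\ge0.\tag{8}$$

The function $\Psi$ is a sum of convex edge terms, each strongly convex near the optimum. If $\xi_e$ denotes the two coordinates of $\xi$ on edge $e$, it follows that

$$\Gamma\ge B\ge c\sum_{e\in E}\min(\|\xi_e\|^2,\|\xi_e\|).\tag{9}$$

## 4 The Step Size Threshold

A *sweep* is a sequence of updates, in any order, in which each edge appears at most once. A *round* is a sweep whose edges form a matching, so that its updates can run in parallel. We allow any starting point with $|b_{ij}|\le R$. Such points arise as warm starts, and also from $\beta=0$ when the pairwise potentials contain linear terms.

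For a fixed cap $K>0$, define

$$T_K(n)=\begin{cases}n&K<2,\\ \sqrt n&K=2,\\ \log n&K>2.\end{cases}$$

**Theorem 4.1:** *There are constants $\delta_0,C>0$ such that the following hold on every weighted graph satisfying Eq. (1).*

*(a) There is a local rule for choosing edges and steps $s\in[0,K]$ with the following property. For every model, every starting point and every $C/n^2\le\delta\le\delta_0$, it reaches $\Gamma\le\delta n$ in $O(T_K(n)\log(1/\delta))$ rounds.*

*(b) There are a model and a starting point for which every choice of edges and steps $s\in[0,K]$ needs $\Omega(T_K(n))$ sweeps to reach $\Gamma\le\delta_0n$. If $K<2$, it needs $\Omega(n\log(1/\delta))$ sweeps to reach $\Gamma\le\delta n$, for every $\delta\le\delta_0$.*

The choices in part (b) may be made with full knowledge of the optimum. We prove (b) in the next section and (a) in Section 6.

## 5 Lower Bounds

By Eq. (4), changing a single $y_{ij}$ changes $h_i$ by $n$ times as much. On the other hand, increasing $y_{ij}$ and decreasing $y_{ik}$ by the same amount leaves $h_i$ fixed. We call the latter move a *transfer* at $i$. Our lower bounds show that single edge updates perform transfers slowly.

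### 5.1 Capped Steps

**Proof of Theorem 4.1(b):** Take $\theta=0$, so that $y=z$, $d=b$ and $z^*=0$. At each node $i$, start with $z_{ij}=\rho_0$ for one neighbor, $z_{ik}=-\rho_0$ for another, and zero for the rest. Initially $h=0$ and $|b|\le1$. An update of edge $ij$ acts at $i$ by

$$h_i'=(1-s)h_i+sb_{ij},\qquad z_{ij}'=z_{ij}+\tfrac sn(h_i-b_{ij}).$$

A sweep contains at most $\Delta$ updates at $i$. Let $Z_i=\sum_j|z_{ij}|$. By Eq. (9), $\Gamma\ge c\sum_i\min(Z_i^2,1)$.

Suppose $K<2$, and put $\gamma=\min(1,2/K-1)$. Then $|1-s|\le1-\gamma s$ on $[0,K]$. The quantity $W=Z_i-2|h_i|/(\gamma n)$ therefore satisfies

$$W'\ge W+\frac sn|h_i|-\frac sn\Big(1+\frac2\gamma\Big)|b_{ij}|.$$

Now $\rho_0|b_{ij}|\le Z_i=W+2|h_i|/(\gamma n)$. After this substitution the coefficient of $|h_i|$ is non-negative for large $n$, so $W'\ge(1-Cs/n)W$. After $T$ sweeps we have $Z_i\ge W\ge2\rho_0e^{-CT/n}$, which gives the bound $\Omega(n\log(1/\delta))$.

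Suppose $K\ge2$. As long as all $|b_{ij}|\le2$, the first $m$ updates at $i$ keep $|h_i|\le H_m$, where $H_m=4m$ if $K=2$ and $H_m=(3K)^m$ if $K>2$. They move the variables $z_{ij}$ by at most $Km(H_m+2)/n$ in total. For $m\le cT_K(n)$ this is at most $\rho_0/2$. Hence the condition on $b$ persists and $Z_i\ge\rho_0$. $\square$

The slow behavior is not special to this example. The next result applies to every model when $K\le1$, which covers the entire range permitted in [4].

**Lemma 5.1:** *Suppose $K(1+t)<2$, and initially $|b_{ij}|,|h_i|\le R$. Then $T\le cn$ sweeps with steps in $[0,K]$ move each $b_{ij}$ by at most $CT/n$. The constants here also depend on $2-K(1+t)$.*

**Proof:** Put $\gamma=\min(1-t,\,2/K-1-t)>0$, so that $|1-s|+st\le1-\gamma s$ on $[0,K]$. While all $|b_{ij}|\le R+1$, all $|d_{ij}|$ are at most a constant $L$. By Eq. (5),

$$|h_i'|\le(1-\gamma s)\|h\|_\infty+2sL.$$

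Thus $\|h\|_\infty\le\max(R,2L/\gamma)$ is preserved. The residuals are then bounded, and each update moves $b_{ij}$ by $O(1/n)$. The condition on $b$ therefore lasts for $cn$ sweeps. $\square$

### 5.2 Monotone Updates

The range $s<1$ in the monotonicity guarantee of [4] cannot be enlarged by any constant factor. To see this, take the torus with no fields and coupling $J>0$, and displace one edge slightly from the optimum in the direction $(1,-1)$. By Eq. (6), an update multiplies the displacement, to first order, by $1-s(1+\nu+(1-\nu)\tanh J)$. For any $s>1$ this is below $-1$ when $J$ is large, and the objective increases.

One could instead try to keep monotonicity and replace Eq. (2) by a better formula. The following result limits all such attempts.

**Theorem 5.2:** *Consider any method that in each round assigns arbitrary values to the variables $z$ on a matching, and never lets $\mathcal F_D$ exceed its initial value. For every model there is a starting point with $\|\xi\|_\infty=O(n^{-1/2})$ from which the method needs $\Omega(\sqrt n)$ rounds to reach $\Gamma\le1$.*

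**Proof:** By Eq. (9) and Cauchy–Schwarz, $\Gamma\le1$ implies $\|\xi\|_1\le C_1\sqrt n$ for a constant $C_1$. Start from $y^*$ modified by a transfer of size $C_1/\sqrt n$ at every node. Initially $\|\xi\|_1=2C_1\sqrt n$, $h=h^*$ and $\Gamma=B=O(1)$.

Since $h_i^*$ is bounded, $D_i\ge c|h_i-h_i^*|-C$. By Eq. (8), every iterate satisfies $\frac1n\sum_i|h_i-h_i^*|=O(1)$. A round changes at most one variable $y_{ij}$ at each node $i$, so Eq. (4) gives

$$\|y'-y\|_1=\frac1n\sum_i|h_i'-h_i|=O(1).$$

The distance to be covered is at least $C_1\sqrt n$. $\square$

In contrast, Theorem 4.1(a) with $K>2$ and $\delta=1/n$ reaches $\Gamma\le1$ from the same point in $O(\log^2n)$ rounds.

## 6 Acceleration by Unstable Steps

We now show how to perform transfers using only the update in Eq. (2).

Fix a tolerance $\zeta=n^{-\ell}$, where $\ell\ge3$ is a sufficiently large constant. To *settle* an edge is to update it with step $s_0=\min(K,1/2)$ until both of its residuals are at most $\zeta$ in absolute value. By Eq. (6), each such update multiplies the larger absolute residual by at most $1-s_0(1-t)$. Settling therefore takes $O(\log n)$ updates if the residuals are polynomial in $n$.

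After edge $ij$ is settled, Lemma 3.1(i) gives $|h_i|\le|y_{ij}|/\rho_0+C_0+1$. Together with Eq. (4), this shows that

$$y_{ij}=\theta_i-\sum_{l\ne j}y_{il}+O(1/n)\tag{10}$$

whenever the sum on the right is bounded. This holds however large $y_{ij}$ and $y_{ji}$ were beforehand.

We call a state *settled* if every node $i$ has a neighbor $j$ with $|u_{ij}|\le\zeta$. In a settled state with bounded $y$, we have $h_i=O(1)$ and $\sum_ly_{il}=\theta_i+O(1/n)$.

**Lemma 6.1:** *Fix $Y$, and let $\alpha>0$ be a sufficiently small constant. Consider a settled state with $\|y\|_\infty\le Y$, and distinct neighbors $j,k$ of $i$ with $\omega=d_{ik}-d_{ij}\ge0$. Then $O(T_K(n))$ updates of edges $ij$ and $ik$, with steps in $[0,K]$, produce a settled state in which*

$$(y_{ij},\,y_{ik},\,y_{ji},\,y_{ki})\quad\text{has changed by}\quad(\alpha\omega,\,-\alpha\omega,\,0,\,0)+O(1/n).$$

*The constants may depend on $Y$.*

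**Proof:** *Preparation.* Settle $ij$ and then $ik$. By Eq. (10), this changes $y$ and $d$ by $O(1/n)$, so we may redefine $\omega$ as the current value of $d_{ik}-d_{ij}$. If $\omega<1/n$ we are done. Otherwise $|u_{ij}-\omega|\le\zeta$, and the other three residuals on the two edges are at most $\zeta$ in absolute value. Let $\hat y$ denote the change in $y$ from this point on.

*Reduction.* It suffices to reach $\hat y_{ij}\ge\alpha\omega$ while keeping the residuals polynomial in $n$. Indeed, by continuity we can shorten the first update that achieves this, so that $\hat y_{ij}=\alpha\omega$ exactly. We then settle $ik$. By Eq. (10) at $i$ and at $k$, this gives $\hat y_{ik}=-\alpha\omega+O(1/n)$ and $\hat y_{ki}=O(1/n)$. Finally we settle $ij$, which gives $\hat y_{ij}=\alpha\omega+O(1/n)$ and $\hat y_{ji}=O(1/n)$. The resulting state is settled.

*The case $K>2$.* Update edge $ij$ repeatedly with $s=K$. Let $\sigma$ be the sign of $J_{ij}$, with $\sigma=1$ if $J_{ij}=0$. After $m$ updates, put

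$$v_m=(-1)^mu_{ij},\qquad w_m=-(-1)^m\sigma u_{ji}.$$

Eq. (6) becomes

$$v_{m+1}=av_m+g_mw_m,\qquad w_{m+1}=\bar aw_m+\bar g_mv_m,\tag{11}$$

where $a=K(1+\nu_{ij})-1$ and $g_m=K(1-\nu_{ji})|c_{ji}|$. The barred coefficients are obtained by exchanging $i$ and $j$.

All four coefficients are non-negative, $a\ge K-1>1$, and each row sums to at most $3K$. Fix the coefficients at their realized values and separate the contributions of $v_0\ge1/(2n)$ and $|w_0|\le\zeta$. This gives

$$v_m\ge\frac{(K-1)^m}{2n}-(3K)^m\zeta.$$

Let $m=O(\log n)$ be the least odd integer with $(K-1)^m\ge4n^3$, and choose $\ell$ so that $(3K)^m\zeta\le1$. After $m$ updates we have $u_{ij}\le-n^2$, and all residuals have stayed polynomial in $n$. Since only edge $ij$ has been updated, Eq. (4) and Lemma 3.1(i) give

$$u_{ij}=-(n+1/\rho_{i|j})\,\hat y_{ij}+O(1).\tag{12}$$

Thus $\hat y_{ij}$ exceeds $\alpha\omega$ by update $m$ at the latest.

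The cases $K<2$ and $K=2$ are treated in App. B. $\square$

The resulting algorithm is given in Figure 1. Nodes of the same color use disjoint sets of vertices, so their updates can be grouped into rounds. Because the dual is unconstrained, every iterate remains an upper bound on the log-partition function, even while the objective is rising.

---

**Inputs:** A model, tree weights, a cap $K$, a small constant $\alpha$, and an accuracy $\delta$.

**Initialization:** Settle every edge once, one matching at a time. Color the nodes with $\Delta^2+1$ colors so that nodes of the same color are at distance at least three.

**Algorithm:** Repeat the following *epoch* $O(\log(1/\delta))$ times. For each color, and for all nodes $i$ of that color in parallel:

- Choose distinct neighbors $j,k$ that minimize $d_{ij}$ and maximize $d_{ik}$.
- Apply Lemma 6.1 with $\omega_i=d_{ik}-d_{ij}$.

**Output:** The beliefs and the dual value.

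---

Figure 1: A schedule for the TRW-GP update that attains the bounds of Theorem 4.1(a).

### 6.1 Convergence Proof

Up to small errors, an epoch is a pass of coordinate descent on $\Psi$ under the constraints $\sum_jy_{ij}=\theta_i$. The conditioning of this problem does not depend on $n$. This leads to the following lemma (see App. C).

**Lemma 6.2:** *For a sufficiently small constant $\alpha$, and for $O(\log n)$ epochs, the states between transfers satisfy $\|y\|_\infty\le C$. Each of these epochs replaces $B$ by at most $(1-c)B+C/n$.*

**Proof of Theorem 4.1(a):** The edges can be divided into $2\Delta$ matchings. By Eq. (10), initialization takes $O(\log n)$ rounds and ends in a settled state with bounded $y$. Hence $B=O(n)$. Each epoch takes $O(T_K(n))$ rounds by Lemma 6.1. After $m$ epochs, Lemma 6.2 gives

$$B\le Cn(1-c)^m+C/n.$$

In a settled state each $h_i$ is within $\zeta$ of some $d_{ij}$, so Lemma 3.1 gives $\|h-h^*\|^2\le C(B+n\zeta^2)$. Since $D_i\le(h_i-h_i^*)^2/2$, Eq. (8) yields $\Gamma\le2B+1/n$. Thus $m=O(\log(1/\delta))$ epochs suffice. $\square$

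The proof also shows that the singleton beliefs have mean squared error $O(\delta)$ relative to the TRW optimum.

## 7 Relation to Previous Work

The dual and the update studied here are those of [4]. We know of no earlier lower bound for TRW-GP, or of a bound on the dependence of its running time on $n$. Later convergent methods for TRW include the node updates of Hazan and Shashua [6], the schedules of Meltzer et al. [11], and the dual decomposition of Domke [2]. They use different blocks or different duals, and our lower bounds do not apply to them. Roosta et al. [13] give contraction conditions for standard TRW message passing, and Meshi et al. [12] bound the rates of coordinate methods on smoothed MAP duals.

The number two is familiar from successive over-relaxation. Kahan [7] showed that a fixed relaxation parameter must lie below two for convergence. Young [16] obtained a square root speedup on consistently ordered systems by letting it approach two. Our treatment of weak couplings at $K=2$ adapts this idea. Over-relaxation below two has also been applied to Sinkhorn's ratio updates [14].

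Occasional long steps are known to accelerate gradient descent [1, 5]. The closest ideas to our schedule are the projective integration of Gear and Kevrekidis [3] and the method of Kelner et al. [9]. Both interleave long steps with short ones, and pay only logarithmically for a separation of scales. Their long steps grow with that separation. For gradient descent on a quadratic this is necessary: with condition number $\kappa$ and steps at most $K$ times the inverse of the largest curvature, the slowest mode loses at most a fraction $K/\kappa$ per step. In our setting, alternating between edges gives the logarithmic dependence with steps that stay within a constant factor of the safe one.

Finally, choosing the pair with the largest disagreement follows Keerthi et al. [8], and App. C follows the error bound approach to coordinate descent of Luo and Tseng [10].

## 8 A Grid Example

The starting points of Section 5 have bounded node fields, whereas $\beta=0$ gives $h_i=n\theta_i$. We now show that TRW-GP can be equally slow from $\beta=0$, on a weakly coupled ferromagnet.

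Take a square torus whose side is a multiple of three, with the uniform tree weights $\rho=(1-1/n)/4$. Let $J_{ij}=J=0.05$ on every edge. Set $\theta_i=1$ if both coordinates of $i$ are multiples of three, and $\theta_i=0$ otherwise. We call the nodes with $\theta_i=1$ *sources*.

**Lemma 8.1:** *Starting from $\beta=0$, any $T\le n/10^4$ sweeps with steps $s\in[0,1]$ leave $\Gamma=\Omega(n)$.*

**Proof:** By Eq. (7), the optimum satisfies

$$b_{ji}^*=\theta_j+2\rho\sum_{k\in N(j)\setminus i}f(b_{kj}^*)-(1-2\rho)f(b_{ij}^*).\tag{13}$$

The absolute values of the coefficients sum to at most two, so $|b_{ji}^*-\theta_j|\le2J$ on every directed edge. Let $i$ be a source and $j$ a neighbor of $i$. Neither $j$ nor any of its other neighbors is a source. Hence

$$b_{ji}^*\le\tfrac32\cdot2J^2-\tfrac12\tanh(0.05)\tanh(0.9)<-0.01.$$

We claim that $h\ge-3$ for as long as all $b\ge-1$. This holds initially. If it holds at some time, Eq. (4) gives $\sum_kb_{jk}\le(1+3/n)/\rho+4J\le5$ at every node $j$. Thus all $b\le8$, all $d\in[-2,9]$, and all $u\ge-12$. The secant slopes lie in $[0,0.05]$, so Eq. (5) gives

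$$h'\ge-3(1-s)-2.6s\ge-3,$$

which proves the claim.

Each update therefore lowers a variable $b$ by at most $12/(n\rho)\le50/n$. For $T\le n/10^4$, all $b\ge-0.005$. On $4n/9$ directed edges, $b$ is then at least $0.005$ from its optimal value. Lemma 3.1(i) and Eq. (9) complete the proof. $\square$

Iterating the right side of Eq. (13) is standard TRW message passing. On this model it contracts the maximum error by a factor of ten per iteration, for every $n$. This is consistent with the comparison reported in [4] for weak interactions, and shows that the difference can grow linearly with the size of the model.

## 9 Conclusions

We determined the worst case dependence of TRW-GP on model size for every constant enlargement of its step range. Within the range that guarantees descent, it needs a linear number of sweeps. Any enlargement by a factor greater than two reduces this to a logarithmic number, and no larger constant does better. No monotone edgewise method on the same dual achieves a comparable speedup.

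The fast schedule is meant to show what the update can achieve. An implementation that is free to change two edges at once could perform the transfers directly, and we have not optimized the constants, which deteriorate with the interaction strength. Our upper bounds use binary variables and the weights in Eq. (1). We do not know whether the threshold remains two for larger alphabets, where the sign pattern behind Eq. (11) is unavailable.

## A Geometry of the Dual

Here we prove Lemma 3.1. On each edge, $y$ is $z$ minus a map that is $t$-Lipschitz in the maximum norm. Since $t$ is bounded away from one, the contraction principle gives a bi-Lipschitz bijection. The fields $d$ are Lipschitz in $z$ by Eq. (3). Also

$$d_{ij}-y_{ij}/\rho_{i|j}=(\rho_{ij}/\rho_{i|j})f(b_{ji}),$$

whose absolute value is at most $|\theta_{ij}|/\rho_0$. This proves (i).

For (ii), fix an edge and let $\Psi_e$ be its term in $\Psi$. Consider the distribution proportional to $\exp(Jx_ix_j+b_{ij}x_i+b_{ji}x_j)$. Its means are $M_i=\tanh d_{ij}$ and $M_j=\tanh d_{ji}$. Conditioning on $x_j$ gives

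$$M_i=A'(b_{ij})+f'(b_{ij})M_j,\tag{14}$$

and symmetrically for $M_j$. Using $\mathrm dy_{ij}=\mathrm dz_{ij}-f'(b_{ji})\,\mathrm dz_{ji}$, we obtain

$$\mathrm d\Psi_e=A'(b_{ij})\,\mathrm dz_{ij}+A'(b_{ji})\,\mathrm dz_{ji}=M_i\,\mathrm dy_{ij}+M_j\,\mathrm dy_{ji}.$$

Differentiating Eq. (14) gives $\mathrm dM_i-f'(b_{ij})\,\mathrm dM_j=\mathbb E[\operatorname{sech}^2(b_{ij}+Jx_j)]\,\mathrm db_{ij}$. The Hessian form $\mathrm dM\cdot\mathrm dy$ therefore equals

$$\rho_{i|j}\,\mathbb E[\operatorname{sech}^2(b_{ij}+Jx_j)]\,(\mathrm db_{ij})^2+\rho_{j|i}\,\mathbb E[\operatorname{sech}^2(b_{ji}+Jx_i)]\,(\mathrm db_{ji})^2.$$

Both Hessian bounds now follow from (i).

For (iii), $\mathcal F_D$ is strictly convex in $y$, and it is coercive because $A(b)\ge|b|$. Its partial derivatives are $\tanh d_{ij}-\tanh h_i$, so $d_{ij}^*=h_i^*$. Substituting $b_{ij}^*=h_i^*-f(b_{ji}^*)$ in Eq. (4), and using $1/n+\sum_j\rho_{i|j}=1$, gives Eq. (7). This bounds $h^*$, and hence $b^*$ and $y^*$.

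## B Transfers at and below the Threshold

We complete the proof of Lemma 6.1. Starting from the prepared state, where $1/n\le\omega=O(1)$, we must reach $\hat y_{ij}\ge\alpha\omega$. Constants in this appendix do not depend on $\alpha$.

**The case $K<2$.** Choose a constant $N$ with $(1-s_0(1-t))^N\le1/100$. Alternate between $N$ updates of $ij$ and $N$ updates of $ik$, all with step $s_0$. We show by induction that, until the goal is reached, the four fields $d$ on these edges stay within $\omega/100$ of their prepared values.

While this holds, each block of $N$ updates starts with residuals at most $2\omega$ in absolute value on its edge. It never increases their maximum, and ends with residuals at most $\omega/50$. The next block then starts with a residual at $i$ of at most $\omega/50+1.02\omega$, and with the residual at its far end unchanged.

Each block on $ij$ thus lowers $h_i$ by at least $0.9\omega$, and so raises $y_{ij}$ by at least $0.9\omega/n$. The fields $h_i,h_j,h_k$ stay within $O(\omega)$ of their prepared values. By Eq. (4), the quantities $\hat y_{ji}$, $\hat y_{ki}$ and $\hat y_{ij}+\hat y_{ik}$ are all $O(\omega/n)$. A single update moves $y$ by $O(\omega/n)$, so $|\hat y_{ij}|\le\alpha\omega+O(\omega/n)$.

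The fields $d$ therefore move by $O((\alpha+1/n)\omega)$, which closes the induction for small $\alpha$. The goal is reached within $O(n)$ blocks.

**The case $K=2$, with $|J_{ij}|,|J_{ik}|\le n^{-1/3}$.** Use $s=2$, and update $ij$ at even times and $ik$ at odd times $m=0,\dots,M$, where $M=2\lceil\sqrt{\alpha n}\,\rceil$. Just before update $m$, let $(q_m,p_m)$ equal $(u_{ij},u_{ji})$ if $m$ is even and $(-u_{ik},-u_{ki})$ if $m$ is odd. Let $\omega_m$ be the value of $d_{ik}-d_{ij}$ at that time. Eq. (6) gives

$$q_{m+1}=q_m+\omega_{m+1}+O\big(|q_m|/n+n^{-1/3}|p_m|\big),\tag{15}$$

$$p_{m+2}=-(1+2\nu)p_m+2(1-\bar\nu)c_mq_m.\tag{16}$$

Here $\nu,\bar\nu=O(1/n)$ depend only on the parity of $m$, and $c_m$ is the secant slope for $b_{ij}$ or $b_{ik}$. Initially $|q_0-\omega|,|p_0|,|p_1|\le\zeta$.

We show by induction that every increment of $q$ lies in $[\omega/2,2\omega]$. Suppose this holds up to $q_m$. Then $q$ is positive, increasing and $O(M\omega)$. Through update $m$, each of $b_{ij}$ and $b_{ik}$ therefore moves monotonically, by $O(M^2\omega/n)=O(\alpha\omega)$ in total.

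By Eq. (3), the slopes $c_l$ of either parity have size and total variation $O(n^{-1/3})$. The products $c_lq_l$ of either parity thus have size and total variation $O(n^{-1/3}M\omega)$. The partial sums of the first $M$ powers of $-(1+2\nu)$ are bounded. Solving Eq. (16) and summing by parts gives

$$|p_l|=O(n^{-1/3}M\omega),\qquad l\le m.$$

Hence $b_{ji}$ and $b_{ki}$ also move by $O(\alpha\omega)$, and $|\omega_{m+1}-\omega|\le\omega/4$ for small $\alpha$. The error term in Eq. (15) is $O(n^{-2/3}M\omega)=o(\omega)$. This closes the induction.

It follows that $q_m\ge(m/2+0.9)\omega$. By Eq. (5), an even update $m$ raises $y_{ij}$ by at least $m\omega/n$. The total increase is at least $M^2\omega/(4n)\ge\alpha\omega$.

**The case $K=2$, with a coupling larger than $n^{-1/3}$ in absolute value.** Reversing the signs of all fields exchanges the roles of $j$ and $k$ in Lemma 6.1. Doing so before the preparation if necessary, we may assume $J:=|J_{ij}|>n^{-1/3}$.

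Update $ij$ repeatedly with $s=2$. Eq. (11) holds with $a,\bar a\in[1,1+O(1/n)]$ and $g_m,\bar g_m\le2$. Let $U$ be the larger absolute residual on the edge. Each update multiplies $U$ by at most four.

The change in the two residuals is $-n\hat y-\hat d$, where the change $\hat d$ in the fields $d$ is $O(\|\hat y\|)$. Thus $y$ and $b$ are bounded whenever $U\le n$. By Eq. (3), there is a constant $\kappa>0$ such that every update starting with $U\le n/4$ has

$$\kappa J\le g_m,\bar g_m\le2J.$$

Fix a constant $\Lambda\ge3$ with $\kappa\Lambda^2\ge3$. These updates preserve the cone $0\le w\le\Lambda v$. Indeed, on its two boundary rays the required inequalities are

$$\bar g_m\le\Lambda a,\qquad \bar g_m+\Lambda(\bar a-a)\le g_m\Lambda^2,$$

and both hold for large $n$. The first update enters this cone, because $|w_0|\le\zeta=o(Jv_0)$.

Within the cone, $v$ does not decrease and $v+w$ grows by a factor of at least $1+\kappa J$ per update. So $U$ first exceeds $n/16$ within $O(n^{1/3}\log n)$ updates, and is then at most $n/4$. At that time or the next, $m$ is odd and $u_{ij}\le-n/(16\Lambda)$. By Eq. (12), $\hat y_{ij}\ge1/(20\Lambda)$, which exceeds $\alpha\omega$ for small $\alpha$.

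## C Progress over an Epoch

Here we prove Lemma 6.2. Take $\alpha\le\rho_0/2$.

**Boundedness.** Let $Q_i=\sum_ly_{il}^2/\rho_{i|l}$. By Lemma 3.1(i), an exact transfer of $\tau=\alpha\omega_i$ at $i$ changes $Q_i$ by

$$2\tau\Big(\frac{y_{ij}}{\rho_{i|j}}-\frac{y_{ik}}{\rho_{i|k}}\Big)+\tau^2\Big(\frac1{\rho_{i|j}}+\frac1{\rho_{i|k}}\Big)\le\tau(4C_0-\omega_i).$$

It can therefore increase $Q_i$ only if $\omega_i<4C_0$. In that case all the ratios $y_{il}/\rho_{i|l}$ lie within $6C_0$ of one another, and their weighted average is $\theta_i+O(1/n)$. After the transfer, $Q_i\le(R+1+8C_0)^2$.

Let $Q$ be the larger of this constant and a constant bounding every $Q_i$ after initialization. Apply Lemma 6.1 with $Y=\sqrt{Q+1}$, which does not depend on $\alpha$. Its errors add $O(1/n)$ to each $Q_i$ per epoch, and less than one over $O(\log n)$ epochs. By induction $Q_i\le Q+1$, and so $\|y\|_\infty\le Y$.

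**An error bound.** Consider the state at the start of an epoch, and let $\bar\omega_i=\max_jd_{ij}-\min_jd_{ij}$. The gradient of $B$ has entries $G_{ij}=\tanh d_{ij}-\tanh h_i^*$, and $\|G\|\le C\|\xi\|$. For any fixed neighbor $l$ of $i$,

$$\sum_jG_{ij}\xi_{ij}=\sum_j(G_{ij}-G_{il})\xi_{ij}+G_{il}\,\frac{h_i^*-h_i}{n}.$$

Here $|G_{ij}-G_{il}|\le\bar\omega_i$ and $h_i=O(1)$. Summing over $i$ and using strong convexity gives

$$c\|\xi\|^2\le G\cdot\xi\le C\|\xi\|\big(\|\bar\omega\|+n^{-1/2}\big).$$

Hence $B\le C(\|\bar\omega\|^2+1/n)$.

Let $S=\sum_i\omega_i^2$, where $\omega_i$ is the value used when node $i$ is processed. Before that time, the variables on its edges have moved by $O(\sum_{j\in N(i)}\omega_j+1/n)$. Since $d$ is Lipschitz, $\|\bar\omega\|^2\le C(S+1/n)$. We conclude that

$$S\ge cB-C/n.\tag{17}$$

**Descent.** An exact transfer changes $B$ and $\Psi$ by the same amount. By Lemma 3.1(ii), this amount is at most

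$$-\alpha\omega_i(\tanh d_{ik}-\tanh d_{ij})+C\alpha^2\omega_i^2.$$

The fields $d$ are bounded, so for small $\alpha$ this is at most $-c\alpha\omega_i^2$. Transfers of the same color use different edges, and their effects add.

For each color, the errors in Lemma 6.1 form a vector of Euclidean norm $O(n^{-1/2})$. Since $\|\nabla B\|\le C\sqrt B$ and the Hessian is bounded, they raise $B$ by at most $C(\sqrt{B/n}+1/n)$. There are constantly many colors. With $\alpha$ now fixed, the value at the end of the epoch satisfies

$$B'\le B-cS+C\big(\sqrt{B/n}+1/n\big).$$

Substitute Eq. (17), and bound $\sqrt{B/n}$ by a sufficiently small multiple of $B$ plus $C/n$. This gives $B'\le(1-c)B+C/n$.

## D Other Orientations

For graphs with many cycles, changing the roots and orientations does not remove the linear lower bound for the steps of [4]. Suppose $|E|\ge(1+\eta)n$ for a constant $\eta>0$. Replace Eq. (1) by the assumption that all weights are positive and $\rho_{ij}\ge2\rho_0$. Allow any steps $0\le\epsilon\le\min(\rho_{\circ i},\rho_{\circ j},\rho_{i|j},\rho_{j|i})$.

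Every edge has an orientation of weight at least $\rho_0$. Hence at least $\eta n/\Delta$ nodes $i$ have two neighbors $j,k$ with $\rho_{i|j},\rho_{i|k}\ge\rho_0$. Take $\theta=0$, set $z_{ij}=\rho_0$ and $z_{ik}=-\rho_0$ at these nodes, and set all other $z$ to zero. The updates are

$$h_i'=h_i-\frac{\epsilon}{\rho_{\circ i}}(h_i-b_{ij}),\qquad b_{ij}'=b_{ij}+\frac{\epsilon}{\rho_{i|j}}(h_i-b_{ij}).$$

Both are convex combinations, so all fields remain in $[-1,1]$. Each update thus changes $\|z\|_1$ by at most $4\epsilon$. Since the root probabilities sum to one, the steps in a sweep sum to at most $\Delta/2$. After $T$ sweeps,

$$\|z\|_1\ge2\rho_0\eta n/\Delta-2\Delta T.$$

Finally, $\Gamma\ge\sum\rho_{i|j}\log\cosh b_{ij}\ge\frac13\sum z_{ij}^2\ge\|z\|_1^2/(3\Delta n)$. The gap therefore remains $\Omega(n)$ for $\Omega(n)$ sweeps.
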